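\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{properties}{Properties}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof that AdaBoost is not an\\ Optimal Weak to Strong Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

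\begin{document}
\maketitle

\begin{abstract}
Boosting turns a \emph{weak learner}, whose hypotheses are slightly better than random guessing, into a \emph{strong learner} with any desired accuracy. H{\o}gsgaard, Larsen and Ritzert (ICML'23) proved that AdaBoost and many of its variants can need a logarithmic factor more samples for this task than an optimal algorithm. We give a short, elementary proof of their theorem, for the same range of parameters and the same family of algorithms. Our hypotheses consist of independent biased coin flips, and the weak learner answers with one that sums to zero on a block of unsampled points. The final vote is then symmetrically distributed on that block, so it is often wrong there. The only tail bounds used are those of Hoeffding and Chebyshev.
\end{abstract}

\section{Introduction}
\label{sec:intro}

AdaBoost \citep{FS97} is the best known way of turning a weak learner into a strong one, a task first shown to be possible by \citet{Sch90}. It repeatedly reweights the training set, asks the weak learner for a hypothesis with error at most $1/2-\gamma$ under the current weights, and finally takes a weighted majority vote of the answers.

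How many samples does it take to reach error $\eps$ with probability $1-\delta$? When the weak hypotheses come from a set of VC-dimension $d$, \citet{LR22} showed that the best achievable sample complexity is
\begin{equation}
\label{eq:opt}
\Theta\left(\frac{d}{\gamma^2\eps}+\frac{\ln(1/\delta)}{\eps}\right).
\end{equation}
\citet{HLR23} then proved that AdaBoost does not achieve it.

\begin{theorem}[\citealp{HLR23}]
\label{thm:main}
There is a constant $C>0$ with the following property. Let $0<\gamma<C$, $d=\Omega(\ln(1/\gamma))$ and $\exp(-\exp(\Omega(d)))\le\eps\le C$. Then for some data distribution and some $\gamma$-weak learner whose hypothesis set has VC-dimension $d$, the sample complexity of AdaBoost for error $\eps$ and constant failure probability is
\[
\Omega\left(\frac{d\ln(1/\eps)}{\gamma^2\eps}\right).
\]
\end{theorem}

The contribution of this paper is a much simpler proof of Theorem~\ref{thm:main} and of the more general theorem from which \citet{HLR23} derive it. The proof consists of two short lemmas and a symmetry argument.

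The rest of this section fixes notation and reviews earlier work. Section~\ref{sec:overview} explains the idea and compares it with the original proof. Section~\ref{sec:main} proves the theorem from the two lemmas, and Section~\ref{sec:lemmas} proves the lemmas. Appendix~\ref{sec:weights}, which the main proof does not use, strengthens the theorem by removing its assumption on how the voting weights are chosen.

\subsection{Preliminaries and Notation}

Let $\Xs$ be a finite universe, $\Delta_\Xs$ the set of distributions on it, and $c\colon\Xs\to\{-1,1\}$ the unknown concept. The error of a classifier $h$ under $\D\in\Delta_\Xs$ is $\Loss_\D(h)=\pr_{i\sim\D}[h(i)\ne c(i)]$. As in the formal theorem of \citet{HLR23}, a \emph{$\gamma$-weak learner} for $c$ with hypothesis set $\Hyp\subseteq\{-1,1\}^\Xs$ is a map $\W\colon\Delta_\Xs\to\Hyp$ such that $\Loss_\D(\W(\D))\le 1/2-\gamma$ for \emph{every} $\D$. We write $S$ both for the training sequence and for the set of points in it.

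AdaBoost starts from the empirical distribution $\D_1$ of $S$. In round $t$ it sets
\[
g_t=\W(\D_t),\qquad \eps_t=\Loss_{\D_t}(g_t),\qquad \alpha_t=\tfrac12\ln\tfrac{1-\eps_t}{\eps_t},\qquad \D_{t+1}(i)\propto\D_t(i)\,e^{-\alpha_t c(i)g_t(i)}.
\]
After any chosen number of rounds it outputs $\sign(\sum_t\alpha_tg_t)$. If some $\eps_t=0$, it stops and outputs $g_t$. The value of $\sign(0)$ plays no role below.

We use the inequality of \citet{Hoe63} in the following form. If $Z$ is a sum of $n$ independent variables, each confined to an interval of length $\ell$, then $\pr[Z\le\E Z-sn]\le e^{-2s^2n/\ell^2}$ for $s\ge0$. We also use that $\varphi(x):=\ln(1+x)/x$ is decreasing for $x>0$, and that
\begin{equation}
\label{eq:exp}
e^{-2y}\le 1-y\qquad\text{for }0\le y\le 1/2.
\end{equation}

\subsection*{Related Work}

Upper bounds for AdaBoost usually go through the margins of the voting classifier \citep{SFBL98,Bre99,HL25}. Recently, \citet{Hog26} proved an upper bound that matches Theorem~\ref{thm:main} up to a constant factor. That paper takes its lower bound from \citet{HLR23}, whose proof is the only earlier one we know of. The optimal rate \eqref{eq:opt} is attained by boosting on several subsamples and taking a second majority vote \citep{LR22,Lar23}.

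On the lower bound side, \citet{GKLMN19} used random hypothesis sets and unsampled points to show that \emph{some} large-margin voting classifier loses a logarithmic factor. \citet{HLR23} showed how a weak learner can force this loss on AdaBoost. We keep their setting: the all-ones concept, a uniform distribution tuned by a coupon collector argument, and a weak learner that reads the training set off the support of the query. We also keep their observation that the voting weights carry no information about hypothesis values outside the sample.

Two further ingredients come from lower bounds on the number of boosting rounds. Hypotheses made of independent biased coins go back to \citet{Fre95} and are central in \citet{LWY24}. Keeping the concept in the hypothesis set as a last resort is a device of \citet{KL24}, also used by \citet{LWY24}. The step we believe to be new is to select, among biased hypotheses, those that are exactly balanced on the unsampled block.

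\section{Proof Overview}
\label{sec:overview}

Let the concept be identically $1$ and let $r\approx d/\gamma^2$. If the universe has $u\approx 4m/\ln(1+m/r)$ equally likely points, then $m$ samples usually miss some block $F$ of $r$ points. Every query of AdaBoost has support $S$, so the weak learner can pick the same $F$ in every round. It is enough to make the final vote negative on a constant fraction of $F$, since $r/u$ has the order of the error we want.

The weak learner must therefore favor $+1$ on $S$ without favoring it on $F$, and its $e^{O(d)}$ hypotheses are fixed before $S$ is drawn. We draw every entry of every hypothesis independently with mean $4\gamma$. Call a hypothesis \emph{balanced} if it sums to zero on $F$. The proof rests on three observations.
\begin{enumerate}
\item A hypothesis is balanced with probability at least $e^{-O(\gamma^2r)}/(r+1)=e^{-O(d)}$. So $e^{O(d)}$ hypotheses include many balanced ones.
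\item Being balanced says nothing about the values on $S$. So the balanced hypotheses average to more than $2\gamma$ at every sample point, and one of them is a valid answer to any query.
\item All balanced sign patterns are equally likely, whatever the bias of the coins. So at each point of $F$ the balanced hypotheses are independent \emph{fair} coins, and their weighted vote is negative with probability at least $1/4$.
\end{enumerate}

In comparison, \citet{HLR23} use unbiased random hypotheses. These cannot answer queries that are spread over many points, so a special hypothesis $h_0$, close to the concept, is added. Their proof then splits according to the weight placed on $h_0$. A large weight is handled by a net argument over all convex combinations. A small weight has to be outvoted by negatively biased hypotheses, which requires a separate inequality for biased sums. The existence of valid answers comes from the anti-concentration inequality of \citet{MS90} and the analysis of an auxiliary boosting algorithm. In our construction the random hypotheses answer all of AdaBoost's queries, and none of these steps is needed.

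\section{AdaBoost is not Optimal}
\label{sec:main}

Let $\Xs=[u]$, let $\Uni$ be the uniform distribution on $\Xs$, and let the concept be $h^\star\equiv1$. With $\ip{\D}{h}=\sum_i\D(i)h(i)$, the weak learning condition reads $\ip{\D}{\W(\D)}\ge2\gamma$. Following \citet{HLR23}, we consider any algorithm $\Alg$ that, given $S$ and $\W$, behaves as follows.

\begin{properties}
\label{prop}
\leavevmode
\begin{enumerate}
\item It outputs $\sign(f)$, where $f$ is a convex combination of answers of $\W$. In arriving at the weights, it uses the answers only through their values on $S$.
\item Each of its queries to $\W$ is a distribution with support exactly $S$.
\item Its queries carry the true labels.
\end{enumerate}
\end{properties}

The restriction in the first item covers the choice of queries as well, since these influence the weights. The original proof uses it in the same way, and Appendix~\ref{sec:weights} removes it. If $\Alg$ is randomized, the probabilities below include its coins. AdaBoost has all three properties.

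The next statement is Theorem~3.1 of \citet{HLR23}, with explicit constants and without their assumption $m\ge d\gamma^{-2}/16$.

\begin{theorem}
\label{thm:formal}
Let $0<\gamma\le1/8$, $d\ge\ln(1/\gamma)$ and $1\le m\le\exp(\exp(d))$, and let $\Alg$ satisfy Properties~\ref{prop}. There are a universe $\Xs$, a set $\Hyp$ of at most $e^{23d}$ hypotheses (hence of VC-dimension at most $34d$), and a $\gamma$-weak learner $\W\colon\Delta_\Xs\to\Hyp$ for $h^\star$ such that, with probability at least $1/10$ over $S\sim\Uni^m$,
\[
\Loss_\Uni(\Alg(S,\W))\ \ge\ \frac{\varphi(m\gamma^2/d)}{40}\ =\ \frac{d\ln(1+m\gamma^2/d)}{40\,m\gamma^2}.
\]
\end{theorem}

We need two lemmas, both proved in Section~\ref{sec:lemmas}. The first provides the unsampled block.

\begin{lemma}
\label{lem:coupon}
Let $m,r\ge1$ be integers and $u=\lceil 4m/\ln(1+m/r)\rceil$. Then $4r\le u\le 5r/\varphi(m/r)$, and $m$ independent uniform samples from $[u]$ miss at least $r$ points with probability at least $1-1/r$.
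\end{lemma}

A \emph{biased hypothesis} is a random $h\in\{-1,1\}^\Xs$ with independent entries and $\pr[h(i)=1]=1/2+2\gamma$. The second lemma says that selecting biased hypotheses by their values outside $S$ does not harm their average on $S$.

\begin{lemma}
\label{lem:margin}
Fix disjoint sets $S,F\subseteq\Xs$ with $|S|\le m$, and a nonempty set of patterns $B\subseteq\{-1,1\}^F$. Let $h_1,\dots,h_N$ be independent biased hypotheses, $p=\pr[h_1|_F\in B]$ and $J=\{j:h_j|_F\in B\}$. If $N\ge\ln(8m)/(p\gamma^2)$, then with probability at least $7/8$,
\begin{equation}
\label{eq:margin}
\sum_{j\in J}h_j(i)>2\gamma|J|\qquad\text{for all }i\in S.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Let $r$ be the smallest even integer with $r\ge d/\gamma^2$, and note that $d/\gamma^2>128$. Take $u$ from Lemma~\ref{lem:coupon}.

\medskip\noindent\textbf{The hypothesis set.}
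Call $h$ \emph{balanced on $F$} if $\sum_{i\in F}h(i)=0$. By \eqref{eq:exp}, a biased hypothesis is balanced on a given set of $r$ points with probability
\[
p=\binom{r}{r/2}2^{-r}(1-16\gamma^2)^{r/2}\ \ge\ \frac{e^{-16\gamma^2r}}{r+1}.
\]
Draw $N=\lceil\ln(8m)/(p\gamma^2)\rceil$ independent biased hypotheses and let $\Hyp=\{h_1,\dots,h_N,h^\star\}$. Our assumptions give
\[
16\gamma^2r\le16d+\tfrac12,\qquad \gamma^{-2}\le e^{2d},\qquad r+1\le 2d\gamma^{-2}\le e^{3d},\qquad \ln(8m)\le2e^d.
\]
Since $e^d\ge8$, it follows that $|\Hyp|\le 2+2e^{1/2}e^{22d}\le e^{23d}$.

\medskip\noindent\textbf{The weak learner.}
On a query $\D$, let $F$ be the first $r$ points outside $\supp(\D)$, and return the first $h_j$ that is balanced on $F$ and satisfies $\ip{\D}{h_j}\ge2\gamma$. If there is no such $F$ or no such $h_j$, return $h^\star$. This is a $\gamma$-weak learner for every outcome of $h_1,\dots,h_N$.

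\medskip\noindent\textbf{Fixing the weights.}
Fix the coins of $\Alg$ and a sample $S$ that misses at least $r$ points. All queries have support $S$, so they all lead to the same $F$. Let $J$ be the set of indices $j$ for which $h_j$ is balanced on $F$. Reveal $J$ and the values of $h_1,\dots,h_N$ on $S$. By Lemma~\ref{lem:margin}, the revealed data satisfy \eqref{eq:margin} with probability at least $7/8$. Condition on any such outcome.

For any query $\D$, averaging \eqref{eq:margin} over $i\sim\D$ gives $\sum_{j\in J}\ip{\D}{h_j}>2\gamma|J|$. Hence $\W$ answers with some $h_j$, $j\in J$, and the index $j$ is determined by $\D$ and the revealed data. As $\Alg$ looks only at values on $S$, induction over the queries shows that the revealed data determine the whole run. So $\Alg$ outputs the sign of
\[
f=\sum_{j\in J}w_jh_j
\]
for a probability vector $w$ that is now \emph{fixed}.

\medskip\noindent\textbf{Symmetry.}
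Under our conditioning, the restrictions $h_j|_F$, $j\in J$, are independent. Each is uniform over the balanced patterns, because these patterns all have $r/2$ plus signs and hence the same probability. The balanced patterns are closed under negation. Thus, for each $i\in F$, the values $h_j(i)$, $j\in J$, are independent uniform signs.

Choose $k$ with $w_k>0$. With probability $1/2$ we have $h_k(i)=-1$. Independently, with probability at least $1/2$, we have $\sum_{j\ne k}w_jh_j(i)\le0$. Therefore $\pr[f(i)<0]\ge1/4$. The number $Y\le r$ of points $i\in F$ with $f(i)<0$ then satisfies
\[
\frac r4\le\E Y\le\frac r8+\frac{7r}{8}\,\pr[Y\ge r/8],
\]
so $\pr[Y\ge r/8]\ge1/7$.

\medskip\noindent\textbf{Combining the steps.}
Over the sample and the hypotheses together, $\Alg$ misclassifies at least $r/8$ points with probability at least $(1-\frac1r)\cdot\frac78\cdot\frac17\ge\frac1{10}$. By averaging, the same holds for some fixed $h_1,\dots,h_N$. By Lemma~\ref{lem:coupon}, the error in this event is at least
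\[
\frac{r}{8u}\ge\frac{\varphi(m/r)}{40}\ge\frac{\varphi(m\gamma^2/d)}{40}.\qedhere
\]
\end{proof}

As in \citet{HLR23}, the bound on the sample complexity follows by solving for $m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d'=d/34$, and assume $d'\ge\ln(1/\gamma)$ and $\ln(1/\eps)\le e^{d'/2}$. Let
\[
x=\frac{\ln(1/\eps)}{80\eps},\qquad m=\left\lfloor\frac{xd'}{\gamma^2}\right\rfloor=\Omega\left(\frac{d\ln(1/\eps)}{\gamma^2\eps}\right).
\]
For small enough $C$ we have $\gamma\le1/8$, $d'\ge3$ and $\eps^{-1/2}\le x\le\eps^{-2}$. Hence $\ln m\le2e^{d'/2}+3d'\le e^{d'}$, and Theorem~\ref{thm:formal} applies with $d'$ in place of $d$. With probability at least $1/10$, AdaBoost on $m$ samples has error at least
\[
\frac{\varphi(x)}{40}=2\eps\,\frac{\ln(1+x)}{\ln(1/\eps)}>\eps.
\]
The VC-dimension of $\Hyp$ is at most $d$. Since $u\ge4d'/\gamma^2\ge d$, it can be made exactly $d$ by adding unused hypotheses one at a time, each of which raises it by at most one.
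\end{proof}

\section{Proof of Lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:coupon}]
We have $m/\ln(1+m/r)=r/\varphi(m/r)\ge r\ge1$, which gives both bounds on $u$. Let $s=\frac12\ln(1+m/r)$, so that $m=r(e^{2s}-1)$ and $u\ge2m/s$. By \eqref{eq:exp}, the number $Z$ of missed points satisfies
\[
\E Z=u(1-1/u)^m\ \ge\ ue^{-2m/u}\ \ge\ \frac{2m}{s}\,e^{-s}=4r\,\frac{\sinh s}{s}\ \ge\ 4r.
\]
Two given points are both missed with probability $(1-2/u)^m\le(1-1/u)^{2m}$. So the indicators that sum to $Z$ have nonpositive covariances, and $\Var Z\le\E Z$. Chebyshev's inequality gives $\pr[Z<r]\le\pr[Z\le\E Z/2]\le4/\E Z\le1/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Fix $i\in S$. The set $J$ depends only on values in $F$. Given $J$, the signs $h_j(i)$ are therefore still independent with mean $4\gamma$. By Hoeffding's inequality, \eqref{eq:margin} fails at $i$ with conditional probability at most $e^{-2\gamma^2|J|}$, a bound that also holds for $J=\emptyset$. Since $|J|$ is binomial, \eqref{eq:exp} gives
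\[
\E\, e^{-2\gamma^2|J|}=\bigl(1-p+pe^{-2\gamma^2}\bigr)^N\le(1-p\gamma^2)^N\le e^{-p\gamma^2N}\le\frac1{8m}.
\]
A union bound over $i\in S$ finishes the proof.
\end{proof}

\section{Conclusion}

We have given an elementary proof that AdaBoost can lose a logarithmic factor in sample complexity. A bias of order $\gamma$ on $d/\gamma^2$ points is erased by conditioning on an event of probability $e^{-O(d)}$. A weak learner with $e^{O(d)}$ hypotheses can therefore erase it on points that it knows to be unsampled. By the upper bound of \citet{Hog26}, the resulting lower bound is tight for AdaBoost. Like the original proof, ours needs $m\le\exp(\exp(O(d)))$, and we do not know whether the bound persists for larger samples.

\begin{thebibliography}{99}

\bibitem[Berger(1997)]{Ber97}
B.~Berger. The fourth moment method. \emph{SIAM Journal on Computing}, 26(4):1188--1207, 1997.

\bibitem[Breiman(1999)]{Bre99}
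L.~Breiman. Prediction games and arcing algorithms. \emph{Neural Computation}, 11(7):1493--1517, 1999.

\bibitem[Freund(1995)]{Fre95}
Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation}, 121(2):256--285, 1995.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Gr{\o}nlund et~al.(2019)]{GKLMN19}
A.~Gr{\o}nlund, L.~Kamma, K.~G. Larsen, A.~Mathiasen, and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. In \emph{NeurIPS}, 2019. arXiv:1909.12518.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[H{\o}gsgaard(2026)]{Hog26}
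M.~M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

\bibitem[H{\o}gsgaard and Larsen(2025)]{HL25}
M.~M. H{\o}gsgaard and K.~G. Larsen. Improved margin generalization bounds for voting classifiers. In \emph{COLT}, 2025. arXiv:2502.16462.

\bibitem[H{\o}gsgaard et~al.(2023)]{HLR23}
M.~M. H{\o}gsgaard, K.~G. Larsen, and M.~Ritzert. AdaBoost is not an optimal weak to strong learner. In \emph{ICML}, PMLR 202:13118--13140, 2023. arXiv:2301.11571.

\bibitem[Karbasi and Larsen(2024)]{KL24}
A.~Karbasi and K.~G. Larsen. The impossibility of parallelizing boosting. In \emph{ALT}, 2024. arXiv:2301.09627.

\bibitem[Larsen(2023)]{Lar23}
K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.

\bibitem[Larsen and Ritzert(2022)]{LR22}
K.~G. Larsen and M.~Ritzert. Optimal weak to strong learning. In \emph{NeurIPS}, 2022. arXiv:2206.01563.

\bibitem[Lyu et~al.(2024)]{LWY24}
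X.~Lyu, H.~Wu, and J.~Yang. The cost of parallelizing boosting. In \emph{SODA}, 2024. arXiv:2402.15145.

\bibitem[Montgomery-Smith(1990)]{MS90}
S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109(2):517--522, 1990.

\bibitem[Schapire(1990)]{Sch90}
R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5(2):197--227, 1990.

\bibitem[Schapire et~al.(1998)]{SFBL98}
R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26(5):1651--1686, 1998.

\end{thebibliography}

\appendix

\section{Arbitrary Weights}
\label{sec:weights}

In Theorem~\ref{thm:formal}, as in the original, the weak learner may depend on the algorithm and on the sample size, and the weights may not use values outside $S$. Tilting the balanced patterns slightly towards $-1$ removes these restrictions. The symmetry step is then replaced by the fourth moment method \citep[see][]{Ber97} and the sampling argument of \citet{SFBL98}. \citet{HLR23} use the latter to handle a large weight on $h_0$.

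\begin{theorem}
\label{thm:weights}
Let $\gamma,d,m$ be as in Theorem~\ref{thm:formal}. There are a universe $\Xs$ and a $\gamma$-weak learner $\W$ for $h^\star$ with $e^{O(d)}$ hypotheses such that the following holds for each $1\le m'\le m$. With probability at least $1/2$ over $S\sim\Uni^{m'}$, \emph{every} convex combination $f$ of $\{\W(\D):\supp(\D)=S\}$ has $\Loss_\Uni(\sign f)\ge\varphi(m\gamma^2/d)/240$.
\end{theorem}

In particular, after adjusting the constants in Theorem~\ref{thm:main}, a single weak learner makes AdaBoost fail at every sample size below the stated bound.

\begin{proof}
Let $K=10^5$ and $r=\lceil Kd/\gamma^2\rceil$, and take $u$ from Lemma~\ref{lem:coupon}. Note that $r+1\le Ke^{3d}$. Put
\[
a=\lfloor(1/2-\gamma)r\rfloor/r\in[1/2-2\gamma,\,1/2-\gamma],\qquad b=1/2+2\gamma.
\]
Let $B$ be the set of patterns of length $r$ with exactly $ar$ plus signs. Let $Q$ be the law of $r$ independent signs, each equal to $1$ with probability $a$. Since $ar$ is a mode of the corresponding binomial distribution, $Q(B)\ge1/(r+1)$. Hence, on any $r$ points, a biased hypothesis has a pattern in $B$ with probability $p\ge e^{-\kappa r}/(r+1)$, where, by $\ln y\le y-1$,
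\[
\kappa=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\le\frac{(a-b)^2}{b(1-b)}\le86\gamma^2.
\]
Draw $N=\lceil\ln(8m)/(p\gamma^2)\rceil=e^{O(d)}$ independent biased hypotheses.

\medskip\noindent\textbf{The weak learner.}
Call $J\subseteq[N]$ a \emph{trap} for $S$ if \eqref{eq:margin} holds and every convex combination of $(h_j)_{j\in J}$ is negative on at least $r/48$ points. On a query $\D$, the weak learner takes the first trap for $\supp(\D)$ in a fixed order and returns a member with $\ip{\D}{h_j}\ge2\gamma$, which exists by \eqref{eq:margin}. If there is no trap, it returns $h^\star$.

A trap forces error at least $r/(48u)\ge\varphi(m\gamma^2/d)/240$, and a trap for $S$ is a trap for every prefix of $S$. By averaging, it thus suffices to show that $S\sim\Uni^m$ has a trap with probability at least $1/2$ over the sample and the hypotheses together.

Fix $S$ missing a set $F$ of $r$ points, and let $J=\{j:h_j|_F\in B\}$. By Lemma~\ref{lem:margin}, \eqref{eq:margin} fails with probability at most $1/8$. Also $\E|J|=Np\le2e^{3d}+1\le e^{4d}$, so $\pr[|J|>e^{5d}]\le1/8$ by Markov's inequality. Condition on $J$, with $1\le|J|\le e^{5d}$.

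\medskip\noindent\textbf{Short averages.}
Let $t=\lceil12/\gamma^2\rceil\le13/\gamma^2$. Fix $(j_1,\dots,j_t)\in J^t$ and put $g=\frac1t\sum_{k}h_{j_k}$. Call the tuple \emph{bad} if $g(i)\le-2\gamma$ for fewer than $r/24$ points $i\in F$.

Suppose first that the $h_j|_F$, $j\in J$, are independent with law $Q$. Then $\E g(i)\le-2\gamma$ for $i\in F$. The variable $V=g(i)-\E g(i)$ is a nonzero linear combination of independent centered signs $\xi$, each with $\E\xi^4/(\E\xi^2)^2=\frac1{a(1-a)}-3\le3$. Expanding gives $\E V^4\le3(\E V^2)^2$. By the H\"older and Cauchy--Schwarz inequalities,
\[
\frac{\E V^2}{3}\le\frac{(\E V^2)^3}{\E V^4}\le(\E|V|)^2=4\bigl(\E[\,|V|\mathbf 1_{V<0}]\bigr)^2\le4\,\E V^2\cdot\pr[V<0].
\]
So $g(i)\le-2\gamma$ with probability at least $1/12$, independently for each $i\in F$. By Hoeffding's inequality, the tuple is bad with probability at most $e^{-r/288}$.

The true law of each $h_j|_F$ is $Q$ conditioned on $B$. As $g$ involves at most $t$ distinct indices, this conditioning multiplies the bound by at most $(r+1)^t$. Hence some tuple is bad with probability at most
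\[
\bigl(e^{5d}(r+1)\bigr)^te^{-r/288}\le\exp\left(\frac{13(8d+\ln K)-Kd/288}{\gamma^2}\right)\le\frac18 .
\]

\medskip\noindent\textbf{All convex combinations.}
Suppose that no tuple is bad, and let $f=\sum_{j\in J}w_jh_j$ be a convex combination. Draw $j_1,\dots,j_t$ independently according to $w$. Then $g(i)$ has mean $f(i)$ and variance at most $1/t$. Wherever $f(i)\ge0$, Chebyshev's inequality gives $\pr[g(i)\le-2\gamma]\le1/(4\gamma^2t)\le1/48$. Therefore
\[
\frac r{24}\le\E\,\bigl|\{i\in F:g(i)\le-2\gamma\}\bigr|\le\bigl|\{i\in F:f(i)<0\}\bigr|+\frac r{48},
\]
and $f$ is negative on at least $r/48$ points. Altogether, $S$ has a trap with probability at least $1-1/r-3/8\ge1/2$.
\end{proof}

\end{document}
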